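# Multi-agent Learning in Extensive Games: Corrected Theorems with Short Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent learning in a game tree must judge each move while the play that follows it is still changing. Huang and Sycara proposed two algorithms for this setting, Multi-agent Learning Automata (MLA) and MQ-learning, and stated that both approach the subgame perfect equilibrium (SPE). Their main theorem, on MLA, cannot be proved as stated, because it is false. Their MQ-learning theorem is also false for general constant learning rates. We give counterexamples and prove three corrected theorems: 1. MLA reaches the exact SPE reward with high probability if earlier nodes learn more slowly than later ones. The proof is a single supermartingale. 2. With a small barrier in the update, the original MLA conclusion holds almost surely for all sufficiently small rates. 3. The original MQ-learning conclusion holds for suitably decreasing rates and for sufficiently small constant rates.

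**Keywords:** Reinforcement learning, Subgame perfection, Learning automata, Supermartingales.

## 1. INTRODUCTION

A reinforcement learner repeats what has paid well. When its environment is fixed, past rewards are a sound guide to future ones. When several agents learn together, a move may pay badly only because the agents who move afterwards have not yet learned what to do.

Huang and Sycara [7] studied this problem in generic complete-information extensive games (CEGs). Their two theorems make the following claims for every $\varepsilon>0$.

**Claim A** ([7], Theorem 1). If all players use MLA with learning rates below some threshold, then their long-run average rewards are within $\varepsilon$ of the SPE rewards.

**Claim B** ([7], Theorem 2). If all players use MQ-learning with exploration probabilities below some threshold, then the expected q-value of each move is asymptotically within $\varepsilon$ of the SPE reward of the subgame it leads to.

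The argument for Claim A applies a convergence theorem for a single automaton at each level of the tree, as if lower nodes finished learning before upper nodes began. In fact an upper node can abandon a branch while that branch is still learning. Shrinking all rates together does not prevent this. Claim A fails almost surely, in probability and in expectation as modes of convergence, even with one player, two decision nodes and uniform initial strategies. Claim B fails as well, because with a constant rate the q-values never stop fluctuating.

Some change to the statements is therefore unavoidable. We make three contributions.

1. We keep the MLA update and separate the learning rates by level (Theorem 1). The proof needs no induction on the tree, no single-automaton theorem and no martingale convergence theorem.
2. We keep the freedom to choose any small rates and add a barrier to the update (Theorem 2). The conclusion of Claim A then holds almost surely.
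3. We prove Claim B, with its quantifiers unchanged, for the decreasing rates that [7] suggests after its proof. We also prove it for sufficiently small constant rates (Theorem 3).

Sections 2 and 3 set up the games and the learning problem. Sections 4 and 5 treat the two algorithms. Section 6 gives the counterexamples, Section 7 discusses earlier work, and Section 8 concludes.

## 2. EXTENSIVE GAMES WITH COMPLETE INFORMATION

A CEG is a finite tree with root $o$ in which all moves are observed. At each non-leaf node $s$, called a *decision node*, its owner picks an action $a\in A(s)$ and play moves to $\langle s,a\rangle$. Each leaf gives every player a reward, and each player's rewards are scaled into $[0,1]$. As in [7], the game is *generic*: no player has equal rewards at two leaves. There are $n$ decision nodes, and $u\prec s$ means that $u$ is a decision node strictly below $s$.

Backward induction gives player $i$'s SPE reward $v_i(w)$ in the subgame at each node $w$. If $i$ owns $s$, write $v(s,a)=v_i(\langle s,a\rangle)$. An action is *correct* if it maximizes $v(s,\cdot)$, and is a *mistake* otherwise. Fix $\Delta\in(0,1]$ such that every mistake falls short of the maximum by at least $\Delta$.

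For any behavior strategy profile and any starting node $w$,

$$
\big|\,E[\text{reward of } i]-v_i(w)\,\big|\le E[\text{number of mistakes}]. \tag{1}
$$

Indeed, a play without mistakes pays exactly $v_i(w)$, and any other play pays within $1$ of it.

## 3. LEARNING IN EXTENSIVE GAMES

The game is played in episodes $t=1,2,\dots$. Let $E_t$ denote expectation given the history before episode $t$. Let $\pi^t$ be the profile used in that episode and $R_i(\pi^t)$ player $i$'s expected reward under it. Following [7], the average reward is

$$
AR_i^N=\frac1N\sum_{t=1}^N R_i(\pi^t).
$$

A sequence $x_N$ *converges to the $\varepsilon$-range* of $v$ if $\limsup|x_N-v|\le\varepsilon$. We omit the index $t$ when it is clear.

Collective convergence concerns the case in which everyone learns. Individual convergence concerns one learner facing fixed strategies. In the latter case, treat the opponents' moves as chance moves and delete those of probability zero. Count only the learner's nodes as decision nodes, and let $v$ be the learner's optimal expected reward. Inequality (1) still holds: along a play, $v$ is unchanged by a correct action, is unchanged in mean by a chance move, and changes by at most $1$ at a mistake. Our proofs allow several correct actions at a node, so they cover both cases.

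We use one fact from calculus. If $g$ is the squared distance to a closed interval, possibly a point or a half-line, then $g$ is convex and $g'$ is 2-Lipschitz. Hence

$$
g(x+h)\le g(x)+g'(x)h+h^2. \tag{2}
$$

Adding a linear function to $g$ preserves (2). The next lemma is needed only for Theorems 2 and 3.

**Lemma 1:** For each decision node $s$, let $X_s^t\ge0$ be uniformly bounded and determined by the history before episode $t$. Suppose that

$$
E_tX_s^{t+1}\le X_s^t+\alpha_s\Big(-cX_s^t+C\sum_{u\prec s}X_u^t+C\alpha_s\Big),
$$

where $0<c\le1$, $C>0$ and $0<\alpha_s\le\alpha\le1$. Then

$$
\limsup_t EX_s^t\le C'\alpha
\qquad\text{and}\qquad
\limsup_N\frac1N\sum_{t\le N}X_s^t\le C'\alpha\quad\text{almost surely},
$$

where $C'$ depends only on $c$, $C$ and $n$.

**Proof:** Let $L_s$ be either upper limit. By induction from the leaves, it suffices to show that $cL_s\le C\sum_{u\prec s}L_u+C\alpha$. For the first limit, take expectations and then upper limits in the hypothesis. For the second, average the hypothesis over $t\le N$. The average of $E_tX_s^{t+1}-X_s^t$ tends to zero almost surely, by telescoping and the strong law for bounded martingale differences. □

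## 4. MULTI-AGENT LEARNING AUTOMATA (MLA)

Each decision node $s$ holds a distribution $\pi(s,\cdot)$, initially of full support, and has a constant rate $\alpha_s\in(0,1)$. Suppose that $s$ is reached, action $a$ is drawn, and the owner of $s$ ends the episode with reward $\beta$. The update is

$$
\pi(s,b)\leftarrow\pi(s,b)+\alpha_s\beta\big(\mathbf 1\{b=a\}-\pi(s,b)\big),\qquad b\in A(s). \tag{3}
$$

Nodes that are not reached are not updated. Claim A is the case in which $\alpha_s$ depends only on the owner of $s$. All thresholds below may depend on the game and the initial distributions.

In a given episode, let $\rho_s$ be the probability of reaching $s$, and let $p_s$ be the total probability that $\pi(s,\cdot)$ gives to correct actions. Then $\mu_s=\rho_s(1-p_s)$ is the probability of a mistake at $s$.

Condition on reaching $s$, and let $I$ indicate a correct action there. Let $Q^+$ and $Q^-$ be the means of $\beta$ given $I=1$ and $I=0$. Let $M^+$ and $M^-$ be the corresponding expected numbers of mistakes strictly below $s$. By (1),

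$$
\begin{aligned}
E_t[\beta(I-p_s)\mid s\text{ reached}]&=p_s(1-p_s)(Q^+-Q^-)\\
&\ge p_s(1-p_s)(\Delta-M^+-M^-).
\end{aligned}\tag{4}
$$

If $p_s=1$, all three expressions are read as zero.

**Theorem 1:** For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Suppose that all players use (3), and that

$$
\alpha_s\le\eta\ \text{ for all } s,\qquad \alpha_s\le\eta\,\alpha_u\ \text{ whenever } u\prec s. \tag{5}
$$

Then, with probability at least $1-\varepsilon$, only finitely many mistakes are ever made and $AR_i^N\to v_i(o)$ for every player $i$. In particular, $\limsup_N E|AR_i^N-v_i(o)|\le\varepsilon$.

**Proof:** The increment $h_s=p_s^{t+1}-p_s^t$ equals $\alpha_s\beta(I-p_s)$ if $s$ is reached, and zero otherwise. We have $\rho_s\big(p_sM^++(1-p_s)M^-\big)=\sum_{u\prec s}\mu_u$, and $I$ has variance $p_s(1-p_s)$. Together with (4), these give

$$
E_th_s\ge\alpha_s\Big(\Delta p_s\mu_s-\sum_{u\prec s}\mu_u\Big),\qquad E_th_s^2\le\alpha_s^2\mu_s. \tag{6}
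$$

Put $\kappa=\frac12\min_s p_s^1$, $\lambda=\varepsilon\kappa^2/n$ and $\eta=\lambda\kappa\Delta/(4n)$. Define

$$
f(p)=(2\kappa-p)_+^2+\lambda(1-p),\qquad \Phi^t=\sum_s f(p_s^t).
$$

On $[0,1]$ the function $f$ is nonnegative, satisfies (2), and has $-3\le f'\le-\lambda$. Let $T$ be the first $t$ at which some $p_s^t<\kappa$. For $t<T$, we obtain from (2), (6) and then (5) that

$$
\begin{aligned}
E_tf(p_s^{t+1})-f(p_s^t)
&\le-\lambda\kappa\Delta\,\alpha_s\mu_s+3\alpha_s\sum_{u\prec s}\mu_u+\alpha_s^2\mu_s\\
&\le-(4n-1)\eta\,\alpha_s\mu_s+3\eta\sum_{u\prec s}\alpha_u\mu_u .
\end{aligned}
$$

Sum over $s$. Each node lies below fewer than $n$ others, so

$$
E_t\Phi^{t+1}\le\Phi^t-\eta\sum_s\alpha_s\mu_s^t\qquad(t<T).
$$

Initially $\Phi^1\le n\lambda=\varepsilon\kappa^2$, while $\Phi^T\ge\kappa^2$ if $T<\infty$. Summing over $t<\min(T,N)$, taking expectations and letting $N\to\infty$ yields

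$$
\kappa^2P(T<\infty)+\eta\,E\sum_{t<T}\sum_s\alpha_s\mu_s^t\le\varepsilon\kappa^2 .
$$

Thus $P(T=\infty)\ge1-\varepsilon$, and the expected number of mistakes before $T$ is finite. Almost surely on $\{T=\infty\}$, there are finitely many mistakes and $\sum_s\mu_s^t\to0$. By (1), $R_i(\pi^t)\to v_i(o)$ there, and the averages have the same limit. □

Condition (5) can be met with one parameter. Choose any $\alpha\in(0,\eta]$, and use rate $\alpha^k$ at each node whose longest path to a leaf has $k$ moves.

If the players cannot coordinate their rates, they can instead keep every action in use. For $\sigma\in(0,1)$, *MLA with barrier $\sigma$* replaces (3) by

$$
\pi(s,b)\leftarrow\pi(s,b)+\alpha_s\beta\Big((1-\sigma)\mathbf 1\{b=a\}+\frac{\sigma}{|A(s)|}-\pi(s,b)\Big). \tag{7}
$$

**Theorem 2:** For every $\varepsilon>0$ and every sufficiently small $\sigma>0$, there is $\alpha>0$ with the following property. If all players use (7) with any rates below $\alpha$, then almost surely each $AR_i^N$ converges to the $\varepsilon$-range of $v_i(o)$.

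**Proof:** Put $\delta=\min(\varepsilon,\Delta)/(8n)$. Take $\sigma\le\delta\Delta/2$ so small that initially $\pi(s,b)\ge\sigma/|A(s)|$ for all $s$ and $b$. Update (7) preserves these bounds. Hence $\rho_sp_s\ge c$ at all times, for some $c\in(0,1]$ independent of the rates.

Let $X_s=(1-p_s-\delta)_+^2$. The increment $h_s$ of $p_s$ satisfies $|h_s|\le\alpha_s$, so (2) gives

$$
X_s^{t+1}-X_s\le-2\sqrt{X_s}\,h_s+\alpha_s^2 . \tag{8}
$$

When $s$ is reached, $h_s\ge\alpha_s\big(\beta(I-p_s)-\sigma I\big)$.

Suppose first that $\sum_{u\prec s}X_u\le\delta^2$. Then $1-p_u\le2\delta$ for all $u\prec s$, so $M^\pm\le2n\delta\le\Delta/4$. By (4),

$$
E_th_s\ge\alpha_s\rho_sp_s\Big(\frac\Delta2(1-p_s)-\sigma\Big)\ge\alpha_s\rho_sp_s\frac\Delta2(1-p_s-\delta).
$$

The right side of (8) therefore has conditional mean at most $-\alpha_sc\Delta X_s+\alpha_s^2$. If instead $\sum_{u\prec s}X_u>\delta^2$, bound that side by $2\alpha_s+\alpha_s^2$. In both cases,

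$$
E_tX_s^{t+1}\le X_s+\alpha_s\Big(-c\Delta X_s+3\delta^{-2}\sum_{u\prec s}X_u+\alpha_s\Big),
$$

so Lemma 1 applies. By (1),

$$
|R_i(\pi^t)-v_i(o)|\le\sum_s(1-p_s^t)\le2n\delta+\delta^{-2}\sum_sX_s^t .
$$

Almost surely the averages of the right side have upper limit at most $\varepsilon/4+n\delta^{-2}C'\alpha$. This is below $\varepsilon$ for small $\alpha$. □

Both proofs apply unchanged to the one-learner setting of Section 3.

**Corollary 1:** For a single learner facing fixed strategies, Theorems 1 and 2 hold with the learner's optimal expected reward in place of the SPE reward.

## 5. MQ-LEARNING

In MQ-learning, the owner of $s$ stores a number $q(s,a)$ for each action, with arbitrary initial values. The *greedy* action maximizes $q(s,\cdot)$, with ties broken by a fixed rule. Player $i$ takes it with probability $1-\sigma_i$ and otherwise chooses uniformly among the remaining actions. A sole action is always taken. When the episode ends, each pair that was played is updated with its owner's reward $\beta$:

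$$
q(s,a)\leftarrow(1-\gamma)q(s,a)+\gamma\beta .
$$

We consider two choices of rate.

**(a) Decreasing rates.** The $\tau$th update of a pair uses $\gamma_\tau\in(0,1]$, where $\sum_\tau\gamma_\tau=\infty$ and $\sum_\tau\gamma_\tau^2<\infty$. The sequence is deterministic and may depend on the pair. These are the usual Q-learning conditions; [7] prints them with reciprocals, evidently in error.

**(b) Small constant rates.** Each player uses any constant positive rate below a threshold, which may depend on $\varepsilon$ and on the exploration probabilities.

**Theorem 3:** For every $\varepsilon>0$ there is $\sigma>0$ such that, for any exploration probabilities $\sigma_i\in(0,\sigma)$, and under either (a) or (b),

$$
\limsup_t E\,|q^t(s,a)-v(s,a)|\le\varepsilon\qquad\text{for every pair }(s,a).
$$

Under (a), almost surely all greedy actions are eventually the SPE actions, and each q-value converges to a constant.

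**Proof:** Put $\delta=\min(\varepsilon,\Delta)/4$ and $\sigma=\delta/n$. The q-values stay bounded. In every episode each pair is played with conditional probability at least some $c\in(0,1]$ that does not depend on the rates.

Fix a pair $(s,a)$ with current value $q$. Let $\gamma$ be the rate it would use in episode $t$, and let $\bar\beta$ be the conditional mean of $\beta$ given that the pair is played. Let $g$ be the squared distance to a closed interval. By (2) and convexity, the conditional mean of $g(q^{t+1})$ given that the pair is played is at most

$$
g\big((1-\gamma)q+\gamma\bar\beta\big)+\gamma^2\le(1-\gamma)g(q)+\gamma g(\bar\beta)+\gamma^2 .
$$

Consequently,

$$
E_t\,g(q^{t+1})\le(1-c\gamma)g(q)+\gamma g(\bar\beta)+\gamma^2 . \tag{9}
$$

Take $g=g_{s,a}$, where $g_{s,a}(x)=(|x-v(s,a)|-\delta)_+^2$, and put $X_s=\sum_a g_{s,a}(q(s,a))$. If $X_u<\delta^2$, every q-value at $u$ has error less than $2\delta\le\Delta/2$, so the greedy action at $u$ is correct. If this holds for all $u\prec s$, the expected number of mistakes after $(s,a)$ is at most $n\sigma=\delta$. By (1),

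$$
g_{s,a}(\bar\beta)\le\mathbf 1\Big\{\sum_{u\prec s}X_u\ge\delta^2\Big\}\le\delta^{-2}\sum_{u\prec s}X_u . \tag{10}
$$

Under (b), insert (10) into (9) and sum over $a$. Lemma 1 gives $\limsup_t EX_s^t\le\delta^2$ once the rates are small enough. Since $|q(s,a)-v(s,a)|\le\delta+\sqrt{X_s}$, the required upper limit is at most $2\delta$.

Under (a), we use the Robbins–Siegmund theorem [14] in this form: *if nonnegative adapted processes satisfy $E_tU_{t+1}\le U_t-V_t+W_t$ and $\sum_tW_t<\infty$ almost surely, then almost surely $U_t$ converges and $\sum_tV_t<\infty$.*

Write $\gamma(t)$ for the rate in (9). It either runs through all the $\gamma_\tau$ or is eventually constant, so $\sum_t\gamma(t)=\infty$. Also,

$$
c\,E\sum_t\gamma(t)^2\le E\sum_t\gamma(t)^2\,\mathbf 1\{(s,a)\text{ is played at }t\}\le\sum_\tau\gamma_\tau^2<\infty .
$$

Assume inductively that $X_u^t\to0$ almost surely for all $u\prec s$. By (10), $g_{s,a}(\bar\beta)$ is eventually zero. Applied to (9), the cited theorem shows that $g_{s,a}(q^t)$ converges and that $\sum_t\gamma(t)g_{s,a}(q^t)<\infty$. The limit must be zero. Thus $X_s^t\to0$ for every $s$. All greedy actions are eventually correct, and bounded convergence gives the bound in expectation.

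Finally, when everyone learns, genericity makes the correct action at each node unique. The profile therefore eventually equals one fixed profile, and $\bar\beta$ eventually equals a deterministic constant $Q$. Repeating the last argument with $g(x)=(x-Q)^2$ gives $q^t(s,a)\to Q$. □

Only the final paragraph uses uniqueness of the correct actions, so the rest also applies to a single learner.

**Corollary 2:** With the same choices of parameters, almost surely $AR_i^N$ converges to the $\varepsilon$-range of the SPE reward. For a single learner, it converges to the $\varepsilon$-range of the optimal reward.

**Proof:** A mistake at $s$ has probability at most $\sigma+\delta^{-2}X_s$. By (1), $|R_i(\pi^t)-v_i(o)|\le\delta+\delta^{-2}\sum_sX_s^t$. Under (a), the sum tends to zero. Under (b), choose the rate threshold so that the bound in Lemma 1 is at most $\delta^3/n$. The averages then have upper limit at most $2\delta$. □

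## 6. COUNTEREXAMPLES

### 6.1 MLA

At the root, player 1 chooses Out, which ends the game, or In. After In, player 2 chooses one of three leaves.

| | Out | In, L | In, M | In, R |
|---|---|---|---|---|
| Player 1 | 0.99 | 1 | 0.1 | 0 |
| Player 2 | 0.05 | 1 | 0.1 | 0 |

The game is generic and already scaled. Its SPE is (In, L), which pays both players $1$.

**Proposition 1:** Let both nodes start from uniform distributions and use (3) with the same rate $\alpha\in(0,1)$. With probability at least $1/16$, the average rewards converge to $(0.99,\,0.05)$.

**Proof:** Let $x$ be the probability of In, $y$ the probability of L, and $Q$ the players' common expected reward after In. By (3),

$$
E_tx^{t+1}-x=\alpha x(1-x)(Q-0.99),\qquad E_ty^{t+1}-y=\alpha xy(1-Q).
$$

Put $Z=1-x-y$. Then $Z^1=1/6$ and $1-Q\ge0.9(1-y)\ge0.9Z$. Whenever $Z\ge1/9$,

$$
E_tZ^{t+1}-Z=\alpha x\big[Z(1-Q)-0.01(1-x)\big]\ge\alpha x\Big(\frac1{90}-\frac1{100}\Big)=\frac{\alpha x}{900}.
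$$

Let $T$ be the first $t$ with $Z^t<1/9$. Sum over $t<\min(T,N)$, take expectations and let $N\to\infty$. Since $Z\le1$, we get

$$
\frac16+\frac{\alpha}{900}\,E\sum_{t<T}x^t\le\frac19+\frac89P(T=\infty).
$$

Hence $P(T=\infty)\ge1/16$, and $x^t\to0$ almost surely on that event. □

The bound does not depend on $\alpha$, and it implies $\limsup_N E[AR_2^N]\le1-0.95/16<0.95$. Claim A is therefore false whether it is read almost surely, with high probability or in expectation.

Giving both nodes to player 1 leaves the dynamics unchanged. This refutes Corollary 1 of [7]. It also shows that no choice of one constant rate per player can repair Claim A in all games.

The exceptional probability in Theorem 1 cannot be removed either. Whatever the second node's rate, if the root has rate $\alpha$, then Out is played forever with probability $\prod_{t\ge0}\big(1-\tfrac12(1-0.99\alpha)^t\big)>0$.

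### 6.2 MQ-Learning

Fix a constant rate $\gamma\in(0,1)$. A single player chooses Out, with reward $r\in(1-\gamma,1)$, or In. After In, the player chooses L, with reward $1$, or R, with reward $0$.

Start every q-value at its true value. Then only $q=q(o,\text{In})$ ever changes. Its possible values form a countable subset of $[0,1]$ that depends only on $\gamma$. Choose $r$ outside this set, so that there are no ties.

**Proposition 2:** For every exploration probability $\sigma\in(0,1/2]$, we have $\limsup_t Eq^t\le1-(1-r)/3$, although $v(o,\text{In})=1$.

**Proof:** Let $b_t=P(q^t<r)$. If $q<r$, then Out is played with probability $1-\sigma$, and $q$ stays fixed. If $q>r$, then (In, R) is played with probability $(1-\sigma)\sigma$, and $q$ falls to at most $1-\gamma<r$. Thus

$$
b_{t+1}\ge(1-\sigma)b_t+\sigma(1-\sigma)(1-b_t)=(1-\sigma)^2b_t+\sigma(1-\sigma).
$$

It follows that $\liminf b_t\ge(1-\sigma)/(2-\sigma)\ge1/3$. Finally, $Eq^t\le1-(1-r)b_t$. □

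This refutes Claim B for each constant rate. The expected reward per episode has upper limit at most $1-(1-r)/6$, so Corollary 2 of [7] fails too.

Counting time by the updates of a pair, as the proof in [7] does, does not help. Add a new root with a single action, which [7] permits. Its q-value is updated in every episode, so its expectation has upper limit at most $1-(1-r)/6$ on either clock.

## 7. RELATED WORK

The model and both algorithms come from Huang and Sycara [7]. Rule (3) is the linear reward–inaction scheme, whose analysis by supermartingale-type bounds goes back to Norman [12]. For one node with two actions, Lamberton, Pagès and Tarrès [9] prove that a constant rate can fail, and that the failure probability vanishes with the rate. Their upper bound uses derivative estimates for the solution of a Poisson equation. The infinite product at the end of Section 6.1 is their failure argument. Trees of automata with a common reward were studied by Thathachar and Ramakrishnan [15].

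Both of our repairs to MLA use existing devices. Separated time scales appear in Borkar [2] and, for normal-form games, in Leslie and Collins [11]. Barriers for reward–inaction automata in games are used by Hassan, Oommen and Yazidi [6]. What we add is their analysis on game trees, in particular the potential $\Phi$, which handles all nodes at once. We know of no earlier proof of Theorem 1 or 2.

Proposition 1 has a deterministic counterpart. Börgers and Sarin [1] related rule (3) to the replicator dynamic, which need not select the backward induction outcome [3, 5]. Our proof treats the stochastic process directly, for every rate and over the infinite horizon.

The closest work on MQ-learning is that of Jehiel and Samet [8]. Their Theorem 4 is essentially the sample-average case, $\gamma_\tau=1/\tau$, of our Theorem 3. Their proofs embed subgames in a larger class of stochastic repeated games, a step that (9) and (10) make unnecessary. Proposition 2 adapts their Example 2, which has $\gamma=1$. The underlying bias is the hot stove effect of Denrell and March [4]. Laslier and Walliser [10] and Pak and Xu [13] prove convergence to the SPE for other reinforcement rules.

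## 8. CONCLUSIONS

Small learning rates alone do not lead MLA to the SPE, and rare exploration alone does not lead MQ-learning there. MLA succeeds if later nodes learn much faster than earlier ones, or if a barrier keeps every branch in use. MQ-learning succeeds if its rates suppress the noise caused by exploration. In each case, the proof charges the disturbance at a node to mistakes made below it. This relies on every move leading to a subgame with its own value, so games with unobserved moves would need a different argument.
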